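# THE SMOOTHNESS THRESHOLD FOR ROOT-n ESTIMATION OF FUNCTIONALS OF A CONDITIONAL MEAN UNDER IBRAGIMOV'S MIXING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $E\Psi(m(X))$, where $m(x)=E(Y\mid X=x)$ lies in a Hölder ball of order $J$ on $[0,1]^s$, and $\Psi$ is smooth and not affine on the possible values of $m$. The data are stationary, the density of $X$ is bounded above and below, and both $E|Y|^{2+\delta}$ and $\sum_k\alpha(k)^{\delta/(2+\delta)}$ are bounded. For every $\delta$, root-$n$ estimation uniformly over this class is possible if $J>s/3$ and impossible if $J<s/3$. By comparison, the threshold for independent bounded data is $s/4$, and the usual $n^{-1/4}$ rule requires $J>s/2$. For $(1+\delta)/(6+3\delta)<J/s<1/3$, the minimax exponent is $3J/(3J+s)$.

2020 Mathematics Subject Classification: Primary 62G08, Secondary 62G20, 62M10.

Keywords and phrases: semi-parametric model, kernel estimate, α-mixing, root-$n$ consistency, minimax rate.

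## 1. Introduction

Semi-parametric models are often specified through a conditional mean

$$m(x,\theta)=E(G(Z,\theta)\mid X=x),\tag{1}$$

where $G$ is known, $X$ is $s$-dimensional and $m$ has smoothness $J$ in $x$. Han, Zhang, Feng and Zhang [11] gave the uniform rate $O_p(h^J+n^{-1/2}h^{-s})$ for its kernel estimate, by a Fourier argument that goes back to Bierens [5]. On dependence and tails they assume only the conditions of Ibragimov's central limit theorem [13]: a moment of order $2+\delta$, and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. Their reason for estimating $m$ is to estimate $\theta$ or a functional of $m$. We determine how much smoothness that task requires.

The usual route to root-$n$ consistency needs an estimate of $m$ with error $o_p(n^{-1/4})$. With the rate of [11], this means $J>s$. Sharper kernel rates [12] and first-order semi-parametric methods for time series [2, 3, 8] are available, but the $n^{-1/4}$ requirement cannot be met uniformly unless $J>s/2$. For independent data, higher-order corrections reach the sharp threshold $s/4$. This holds for density functionals [4, 6] and for regression functionals with bounded responses [18, 19], even without smoothness of the design density [15]. Quadratic density functionals under finite-range dependence are treated in [14].

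We show that under Ibragimov's conditions, with a design density bounded above and below, the threshold for smooth non-affine functionals is $s/3$, whatever the value of $\delta$. Above it we construct asymptotically normal estimates of the functional and, under regularity conditions in $\theta$, of the parameter. No joint densities, bounded conditional variances or martingale structure are assumed. Below it every estimate loses a power of $n$ in the worst case. For $\delta\le1$ the loss occurs even when $X$ is known to be uniform.

The reason is that Ibragimov's conditions control the noise of a kernel average only on average over $x$, so a few small cubes may be very noisy. In the lower bound these cubes hide the signal. In the upper bound we clip them, and then refit the residuals from fine to coarse bandwidths. This makes the clipping bias nearly orthogonal to smooth functions.

Several tools are borrowed: second-order expansions and random-sign priors [4, 6, 18, 19], multiscale fitting [16], iterated residual fitting [7], the random-sign variance bound [17], and Markov chains with long holding times [10].

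## 2. Estimation and Main Result

We first fix $\theta$ and write $Y\in\mathbb R^d$ for the response. Let $Z_t=(Y_t,X_t)$ be strictly stationary, with $X_t\in[0,1]^s$ and $m(x)=E(Y\mid X=x)$. Let $\Psi\in C^\infty(\mathbb R^d)$ have Hessian $H$, and put

$$\psi=E\Psi(m(X)),\qquad \phi(Z)=\Psi(m(X))-\psi+\nabla\Psi(m(X))\cdot(Y-m(X)).$$

For $J>0$ let $D=\lceil J\rceil-1$. The Hölder ball $\mathcal H$ consists of the functions whose derivatives of orders $0,\dots,D$ are bounded by $M$, and whose derivatives of order $D$ are $(J-D)$-Hölder with constant $M$. Let $p=2+\delta\in[2,\infty]$ and $1/p+1/p'=1$.

**Conditions:**

**C1.** The strong mixing coefficients satisfy $\sum_{k\ge1}\alpha(k)^{1-2/p}\le A$. For $p=2$ this is to mean that the $Z_t$ are independent.

**C2.** $\|Y\|_p\le M$ and $m\in\mathcal H$.

**C3.** $X$ has a density $f$ with $c_1\le f\le c_2$.

The constants $A,M>0$ and $0<c_1<1<c_2$ are fixed, and $\mathcal P$ is the class of all such laws. Put

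$$\gamma=\frac Js,\qquad r=\frac{3\gamma}{3\gamma+1},\qquad \gamma_0=\frac{1-1/p}{3}\in\Big[\frac16,\frac13\Big].$$

To construct the estimate, suppose that $\gamma_0<\gamma\le1/2$. If $\gamma>1/2$, replace $J$ by $s/2$ and enlarge $M$.

At level $j$, divide $[0,1]^s$ into $N_j=2^{js}$ equal cubes $I$. Let $V_j$ be the space of scalar or vector functions that are polynomials of degree at most $D$ on each cube. Let $\varphi_{I,l}$ be its rescaled Lebesgue-orthonormal basis, with $\varphi_{I,1}=N_j^{1/2}1_I$. The projection $\Pi_j$ onto $V_j$ has kernel $K_j(x,x')=\sum_{I,l}\varphi_{I,l}(x)\varphi_{I,l}(x')$. Write $|v|_I=(N_j\int_I|v|^2)^{1/2}$. With $P_B$ the average over a block $B$ of consecutive observations, define the kernel average of residuals

$$\hat g_{j,B}[v](x)=P_B\{(Y-v(X))K_j(x,X)\}.$$

Fix $0<\epsilon<1/50$. Let $N=N_{j_0}$ be the largest $N_j\le n^{3/(6\gamma+2)}$. Set $j_{i+1}=\max(0,j_i-\lceil\epsilon s^{-1}\log_2n\rceil)$ until $j_q=0$, so that $q\le1+1/\epsilon$. Let

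$$R=\lceil\log^2n\rceil,\qquad \tau=n^{1/2-r-\epsilon},\qquad \tau_i=\tau\log^in,\qquad b=\Big\lfloor\frac{n}{4+4(q+1)R}\Big\rfloor.$$

In the first half of the sample take successive blocks $B_*,B_{0,0},\dots,B_{0,R-1},B_{1,0},\dots,B_{q,R-1}$. Each has length $b$ and is followed by $b$ unused observations. Let $B^*$ be the second half.

*Step 1.* Let $\hat m$ be a measurable minimizer over $u\in\mathcal H$ of

$$\mathcal C(u)=\sum_{j=0}^{j_0}N_j^{-1}\|\hat g_{j,B_*}[u]\|_2^2,$$

and put $m_0=\Pi_{j_0}\hat m$.

*Step 2.* For $v\in V_{j_i}$, let $\mathrm{clip}_i(v)=v\min(1,\tau_i/|v|_I)$ on each cube $I$ of level $j_i$. For $i=0,\dots,q$, start from $v_{i,0}=0$ and set

$$v_{i,k+1}=\mathrm{clip}_i\big(v_{i,k}+c_2^{-1}\hat g_{j_i,B_{i,k}}[m_i+v_{i,k}]\big)\quad(0\le k<R),\qquad m_{i+1}=m_i+v_{i,R}.\tag{2}$$

*Step 3.* Compute $P_{B^*}F$, where, with all functions evaluated at $X$,

$$F=\Psi(m_0)+\Big\{\nabla\Psi(m_0)+\tfrac12H(m_0)(m_{q+1}-m_0)\Big\}\cdot(Y-m_0).\tag{3}$$

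Repeat the steps with time reversed and the halves exchanged. The estimate $\hat\psi$ is the average of the two results, weighted by the lengths of the halves used in Step 3.

In what follows, $P$ applied to a function integrates it over $Z$, holding any random function fixed, and $\nu_B=P_B-P$. Norms of functions of $z$ refer to the law of $Z$. Norms and inner products of functions of $x$ refer to Lebesgue measure, which is equivalent by C3. Put $\Lambda=n^\kappa$, where $\kappa\in(0,\epsilon/4)$ is sufficiently small. Constants $C$ do not depend on $n$ or on the law in $\mathcal P$.

Fix a degree $D'\ge2D$. Let $W$ consist of the functions $u(z)=u_0(x)+u_1(x)\cdot y$ for which $u_0,u_1$ are polynomials of degree at most $D'$ on each cube of level $j_0$. Put $[u]=\|u\|_p+\|u_0\|_2+\|u_1\|_2$. The four lemmas assume C1-C3 and $\gamma_0<\gamma\le1/2$.

**Lemma 1.** *Let $U(Z)$ be a fixed function, and let the functions $h_I(X)$ have disjoint supports and satisfy $|h_I|\le1$. For any block $B$,*

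$$E(\nu_BU)^2\le C\|U\|_p^2/|B|,\qquad E\sum_I\{\nu_B(Uh_I)\}^2\le C\|U\|_p^2/|B|.$$

**Lemma 2.** *Let $B$ be $B^*$ or one of the $B_{i,k}$, and let $j\le j_0$. Let $u\in W$ and $v\in V_{j_0}$ be determined by the blocks preceding $B$. With probability at least $1-C\Lambda^{-2}$,*

$$|\nu_Bu|\le\Lambda^2n^{-1/2}[u],\qquad \big\|\nu_B\{(Y-v(X))K_j(\cdot,X)\}\big\|_2\le\Lambda^2(N_j/n)^{1/2}(1+\|v\|_p).$$

**Lemma 3.** *With probability at least $1-C/\Lambda$,*

$$\|m_0-m\|_\infty\le C\Lambda n^{-\gamma/(2+2\gamma)},\qquad \|m_0-m\|_3\le C\Lambda n^{-\gamma/(1+2\gamma)}.$$

**Lemma 4.** *Let $w=H(m_0)(m-m_0)$. With probability at least $1-C/\Lambda$,*

$$\Big|\int(m_{q+1}-m)\cdot w\,f\Big|\le C\Lambda^4n^{-r+2\epsilon}.$$

**Theorem 1.** *Suppose that $\gamma_0<\gamma\le1/2$. There are $C,\kappa>0$ such that*

$$\sup_{\mathcal P}\Pr\Big(\Big|\hat\psi-\psi-\frac1n\sum_{t=1}^n\phi(Z_t)\Big|>n^{-r+3\epsilon}\Big)\le Cn^{-\kappa}.\tag{4}$$

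*In particular, if $J>s/3$ and $\epsilon$ is small, then $\hat\psi-\psi=O_p(n^{-1/2})$ uniformly over $\mathcal P$, and under each law in $\mathcal P$,*

$$\sqrt n(\hat\psi-\psi)\xrightarrow{d}\mathcal N\Big(0,\sum_{k\in\mathbb Z}\operatorname{Cov}(\phi(Z_0),\phi(Z_k))\Big).$$

For model (1), let $\psi(\theta)$ and $\phi(Z,\theta)$ be the above quantities with response $G(Z,\theta)$, where $\theta$ ranges over a compact cube $\Theta$.

**Corollary 1.** *Let $J>s/3$. Suppose that C1 and C3 hold, and that each $G(Z,\theta)$ satisfies C2 with the same $M$. Suppose that $G$ and $m$ are infinitely differentiable in $\theta$, with $\sup_\theta|\partial_\theta^kG|\in L^p$ and $\partial_\theta^km$ bounded for every multi-index $k$. Let $\psi(\theta)$ have a unique minimizer $\theta_0$, which is interior and has nonsingular Hessian $\Sigma$. Then there is an asymptotically normal estimate $\hat\theta$ with*

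$$\sqrt n(\hat\theta-\theta_0)=-\Sigma^{-1}n^{-1/2}\sum_{t=1}^n\nabla_\theta\phi(Z_t,\theta_0)+o_p(1).$$

For the lower bound, define

$$r_1=\max\Big\{r,\frac{4\gamma}{1+(4+p')\gamma}\Big\},\qquad r_2=\max\Big\{r_1,\frac{10\gamma}{3+(8+2p')\gamma}\Big\}.$$

**Theorem 2.** *Suppose that $0<J<s/3$ and that $H(y_0)\ne0$ for some $|y_0|<M$.*

*(a) We have $r_1<1/2$, with $r_1=r$ if $\gamma\ge\gamma_0$. For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\psi}\ \sup_{\mathcal P}\Pr\big(|\tilde\psi-\psi|\ge cn^{-r_1}\big)\ge\frac13,\tag{5}$$

*where the infimum is over all estimates based on $Z_1,\dots,Z_n$.*

*(b) With $r_2$ in place of $r_1$, (5) holds over the subclass in which $X$ is uniform. We have $r_2<1/2$ if $\delta\le1$, and also for every $\delta$ if $J<3s/10$.*

When tails and dependence are both mild, the same method reaches the threshold for independent data.

**Theorem 3.** *Suppose that C1-C3 hold with $p=\infty$, that $\alpha(k)$ decreases faster than every power of $k$, and that $J>s/4$. Let $N$ be the largest $N_j\le n^{1-\epsilon}$ and let $\tau=n^{-\epsilon/4}$, with $\epsilon$ small. Then $\hat\psi-\psi=n^{-1}\sum_t\phi(Z_t)+o_p(n^{-1/2})$.*

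**Remark 1.** Theorems 1 and 2 give the threshold $s/3$, and the minimax exponent $3J/(3J+s)$ for $\gamma_0<\gamma<1/3$. For $J=2$, the $n^{-1/4}$ rule allows $s=1$ with the rate of [11], and at best $s\le3$. Theorem 1 allows $s\le5$, and Theorem 2 excludes $s\ge7$. The laws in the lower bound satisfy C1 also with β-mixing coefficients, so that stronger assumption gives the same threshold.

**Remark 2.** With $\Psi(m)=|m|^2$, Corollary 1 covers the minimum distance parameter of a possibly misspecified conditional moment model, as in [1]. The lower bound applies to this parameter too. Take $G=(1-\theta)Y-\theta$, $\Theta=[-1,1]$ and $y_0=0$. The laws in the proof of Theorem 2 then have $EY=0$, so $\theta_0=a/(1+a)$ with $a=E\{E(Y\mid X)^2\}$.

**Remark 3.** We do not settle root-$n$ estimation at $J=s/3$, the exact exponent for $\gamma\le\gamma_0$, or the exact threshold when $\delta>1$ and $f$ is required to be smooth.

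## 3. Proof

Throughout, $n$ is large, $\rho_j=N_j^{-\gamma}$ and $\rho=N^{-\gamma}$. For $v\in V_j$ we have $|v|_I\le\sup_I|v|\le C|v|_I$. The matrix $\Gamma_I=(\int\varphi_{I,l}\varphi_{I,l'}f)_{l,l'}$ has its eigenvalues in $[c_1,c_2]$. Hence $\Pi_j$ and the $L^2(f)$-projection onto $V_j$ are bounded on $L^2$ and $L^\infty$, uniformly in $j$. By Taylor's theorem, both approximate the members of a Hölder ball of order $J$ uniformly within $C\rho_j$.

**Proof of Lemma 1.** Davydov's inequality (see [17]) states that

$$|\operatorname{Cov}(U(Z_0),U(Z_k))|\le C\alpha(k)^{1-2/p}\|U\|_p^2.$$

With C1, this gives the first bound; for $p=2$ use independence. For independent uniform signs $\omega_I$,

$$\sum_I\{\nu_B(Uh_I)\}^2=E_\omega\Big\{\nu_B\Big(U\sum_I\omega_Ih_I\Big)\Big\}^2.\tag{6}$$

Since $|\sum_I\omega_Ih_I|\le1$, the second bound follows from the first. ∎

**Proof of Lemma 2.** We use the inequality of Dehling and Philipp [9, Lemma 2.2]. If Hilbert-valued variables $\xi,\eta$ have norms at most one, then

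$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le C\alpha(\sigma(\xi),\sigma(\eta))$$

with an absolute constant.

By homogeneity, suppose that $[u]\le1$. Expanding $u_0,u_1$ in the orthonormal basis of degree $D'$ gives $\nu_Bu=a\cdot S$. Here $|a|\le1$, the vector $a$ is determined by the preceding blocks, and $S$ is determined by $B$. Let $\mathcal E=\{|S|\le1\}$. Since $\gamma>1/6$, Lemma 1 gives, for small $\kappa$,

$$\Pr(\mathcal E^c)\le E|S|^2\le CN/b\le C\Lambda^{-2}.$$

Apply the inequality to $aa^T$ and $SS^T1_{\mathcal E}$, with the Frobenius inner product. Lemma 1 applies to each fixed value of $a$, and $\alpha(b)\le A/b$ by monotonicity. Therefore

$$E\{(\nu_Bu)^21_{\mathcal E}\}\le\langle E\,aa^T,E\,SS^T1_{\mathcal E}\rangle+C\alpha(b)\le C/b.\tag{7}$$

As $n/b=O(\log^2n)$, Markov's inequality gives the first claim.

By (6), the squared norm in the second claim is a sum of boundedly many terms $E_\omega(\nu_Bu^\omega)^2$. Each $u^\omega$ is a coordinate of $(Y-v)\sum_I\omega_I\varphi_{I,l}$. Thus $u^\omega\in W$ and $[u^\omega]\le CN_j^{1/2}(1+\|v\|_p)$. The event $\mathcal E$ does not depend on $\omega$. Apply (7) after dividing by this bound, average over $\omega$, and use Markov's inequality. ∎

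**Proof of Lemma 3.** Let $\hat\Gamma_I$ be the empirical version of $\Gamma_I$ on $B_*$, and put $t_n=\Lambda^2/n$. By Lemma 1,

$$\mathcal C(m)+\sum_{j\le j_0}N_j^{-2}\sum_{I\text{ of level }j}|\hat\Gamma_I-\Gamma_I|^2$$

has expectation at most $C(j_0+1)/b$. So it is at most $t_n$ with probability at least $1-C/\Lambda$. We work on this event.

Let $e=\hat m-m$ and $\hat K_je=P_{B_*}\{e(X)K_j(\cdot,X)\}$. Since $\mathcal C(\hat m)\le\mathcal C(m)$, we have $\|\hat K_je\|_2^2\le4N_jt_n$. Call a cube of level $j$ bad if $|\hat\Gamma_I-\Gamma_I|>c_1/2$ or $|\hat K_je|_I>\rho_j$. There are at most $Ct_nN_j^2\rho_j^{-2}$ bad cubes.

On any other cube, let $e_I$ be the Taylor polynomial of $e$, so that $\sup_I|e-e_I|\le C\rho_j$. The bound on $\hat\Gamma_I$ gives

$$|\hat K_je_I|_I\ge\tfrac12c_1|e_I|_I,\qquad |\hat K_j(e-e_I)|_I\le C\rho_jN_jP_{B_*}(X\in I)\le C\rho_j.$$

Hence $\sup_I|e|\le C_0\rho_j$, where we may take $C_0\ge2M$.

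No cube is bad when $Ct_nN_j^{2+2\gamma}<1$. The largest such level gives $\|e\|_\infty\le Ct_n^{\gamma/(2+2\gamma)}$.

For every $j\le j_0$, the set $\{|e|>C_0\rho_j\}$ has volume at most $Ct_nN_j\rho_j^{-2}$. Let $j'$ be the largest level with $N_{j'}\le t_n^{-1/(1+2\gamma)}$. Then $j'\le j_0$, and splitting according to the size of $|e|$ gives

$$\|e\|_3^3\le C\rho_{j'}^3+Ct_n\sum_{j\le j'}N_j^{1-\gamma}\le Ct_n^{3\gamma/(1+2\gamma)}.$$

Finally, $\|m_0-\hat m\|_\infty\le C\rho\le Cn^{-\gamma/(1+2\gamma)}$. ∎

**Proof of Lemma 4.** Let $Q_i$ be the $L^2(f)$-projection onto $V_{j_i}$, and let $Q_{q+1}=0$. On $V_{j_i}$ define

$$T_iv=v-c_2^{-1}\Pi_{j_i}(fv).$$

This operator acts on each cube as a symmetric matrix with eigenvalues in $[0,\lambda]$, where $\lambda=1-c_1/c_2<1$. Put

$$v_i^*=Q_i(m-m_i),\qquad \Delta_{i,k}=v_{i,k}-v_i^*,\qquad \xi_{i,k}=\nu_{B_{i,k}}\{(Y-m_i-v_{i,k})K_{j_i}(\cdot,X)\}.$$

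Since $\Pi_{j_i}\{f(m-m_i-v_i^*)\}=0$, the argument of $\mathrm{clip}_i$ in (2) equals $v_i^*+T_i\Delta_{i,k}+\xi_{i,k}/c_2$. Thus

$$\Delta_{i,k+1}=T_i\Delta_{i,k}+\xi_{i,k}/c_2+\eta_{i,k},\tag{8}$$

where $\eta_{i,k}$ is the change made by clipping. Also put

$$w_i=w-Q_{i+1}w,\qquad z_{i,k}=T_i^{R-1-k}\Pi_{j_i}(fw_i),\qquad \sigma_i=\Lambda^2(N_{j_i}/n)^{1/2}.$$

The function $z_{i,k}$ is determined by $B_*$, and

$$\langle\xi_{i,k},z_{i,k}\rangle=\nu_{B_{i,k}}\{(Y-m_i-v_{i,k})\cdot z_{i,k}\}.$$

There are $O(\log^2n)$ pairs $(i,k)$. By Lemmas 2 and 3, with probability at least $1-C/\Lambda$, the conclusion of Lemma 3 holds and, for all pairs,

$$\begin{aligned}\|\xi_{i,k}\|_2&\le\sigma_i(1+\|m_i+v_{i,k}\|_p),\\ |\langle\xi_{i,k},z_{i,k}\rangle|&\le C\Lambda^2n^{-1/2}\|z_{i,k}\|_\infty(1+\|m_i+v_{i,k}\|_p).\end{aligned}\tag{9}$$

The rest of the argument is deterministic on this event.

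*(i) Contraction.* For $\gamma\le1/3$ we have $\gamma/(2+2\gamma)\ge1/14$ and $r\le1/2$. For $1/3<\gamma\le1/2$ we have $\gamma/(2+2\gamma)\ge1/8$ and $r\le3/5$. Since $\epsilon+\kappa<1/40$, Lemma 3 gives

$$\rho+\|m-m_0\|_\infty=o(\tau).\tag{10}$$

Clipping ensures $\|v_{i,k}\|_\infty\le C\tau_i$. Therefore

$$\|v_i^*\|_\infty\le C\|m-m_i\|_\infty=o(\tau_i).$$

So $\mathrm{clip}_i$ is the $L^2$-projection onto a convex set containing $v_i^*$, and

$$\|\Delta_{i,k+1}\|_2\le\lambda\|\Delta_{i,k}\|_2+\|\xi_{i,k}\|_2.\tag{11}$$

*(ii) Moments of the iterates.* We show by induction, in time order, that $\|m_i+v_{i,k}-m\|_p\le1$. Suppose this holds for all earlier pairs. By (9) and (11),

$$\|\Delta_{i,k}\|_2\le\lambda^k\|v_i^*\|_2+C\sigma_i\tag{12}$$

up to and including the current iterate. Hence $\|m_i+v_{i,k}-m\|_2\le C\|m_i-m\|_2+C\sigma_0$ for these iterates. The number of levels is bounded, and $\|m_0-m\|_2\le\sigma_0$ by Lemma 3. So the current error has $L^2$-norm at most $C\sigma_0$. Its uniform norm is at most $\Lambda\tau$. By interpolation, its $L^p$-norm is at most

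$$(\Lambda\tau)^{1-2/p}(C\sigma_0)^{2/p}\le C\Lambda^2n^{(1-1/p-3\gamma)/(6\gamma+2)}.$$

This is at most one for small $\kappa$, because $\gamma>\gamma_0$. The induction is complete. Thus (12) holds throughout, and both $\|v_i^*\|_2$ and the last factors in (9) are bounded.

*(iii) The clipping error.* Let $v$ be the argument of $\mathrm{clip}_i$. On a clipped cube, $|v|_I>\tau_i\ge2|v_i^*|_I$, so $|v-v_i^*|_I\ge|v|_I/2\ge\tau_i/2$. It follows that

$$|\eta_{i,k}|_I\le|v|_I\le4|v-v_i^*|_I^2/\tau_i.$$

Summing over the cubes and using (9) and (12), we get

$$\|\eta_{i,k}\|_1\le C(\lambda^{2k}+\sigma_i^2)/\tau.\tag{13}$$

*(iv) Refitting.* By definition, $m-m_{i+1}=(1-Q_i)(m-m_i)-\Delta_{i,R}$. The spaces $V_{j_i}$ decrease with $i$, and $m_0\in V_{j_0}$. Consequently

$$m-m_{q+1}=(1-Q_0)m-\sum_{i=0}^q(1-Q_{i+1})\Delta_{i,R},$$

and so

$$\int(m-m_{q+1})\cdot wf=\int(m-Q_0m)\cdot(w-Q_0w)f-\sum_{i=0}^q\langle\Delta_{i,R},fw_i\rangle.\tag{14}$$

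The function $w$ is uniformly within $C\rho$ of $H(\hat m)(m-\hat m)$, which lies in a fixed Hölder ball of order $J$. So the first term on the right is $O(\rho^2)$. Using also (10), $N_{j_i}\le Cn^\epsilon N_{j_{i+1}}$ for $i<q$, and $N_{j_q}=1$, we obtain

$$\|w_i\|_\infty\le C\min(\tau,\ n^\epsilon N_{j_i}^{-\gamma}).\tag{15}$$

Iterating (8) gives

$$\langle\Delta_{i,R},fw_i\rangle=-\langle T_i^Rv_i^*,fw_i\rangle+\sum_{k<R}\langle\xi_{i,k}/c_2+\eta_{i,k},z_{i,k}\rangle.$$

Here $\|z_{i,k}\|_\infty\le C\lambda^{R-1-k}\|w_i\|_\infty$, and $\lambda^R$ decreases faster than every power of $n$. By (9) and (13),

$$|\langle\Delta_{i,R},fw_i\rangle|\le C\|w_i\|_\infty(\Lambda^2n^{-1/2}+\sigma_i^2/\tau)+n^{-1}.$$

By (15), the absolute value of (14) is therefore at most

$$C\Big(\rho^2+\Lambda^2\frac{\tau}{\sqrt n}+\Lambda^4n^\epsilon\frac{N^{1-\gamma}}{n\tau}\Big).\tag{16}$$

The lemma follows, since $\rho^2\le Cn^{-r}$ and $N^{1-\gamma}/n\le n^{1/2-2r}$. ∎

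**Proof of Theorem 1.** All bounds below hold with probability at least $1-C/\Lambda$. The functions $m$ and $m_0$ are uniformly bounded. Taylor's formula and Lemmas 3 and 4 give

$$PF-\psi=\frac12\int(m_{q+1}-m)\cdot wf+O(\|m-m_0\|_3^3)=O(\Lambda^4n^{-r+2\epsilon}).\tag{17}$$

Let $\bar m=\Pi_{j_0}m$ and $\bar F=\Psi(\bar m)+\nabla\Psi(\bar m)\cdot(Y-\bar m)$. The function $\bar F$ is not random, and $\|\bar F-\psi-\phi\|_p\le C\rho$. By Lemma 1 and (10),

$$|\nu_{B^*}(\bar F-\phi)|\le\Lambda\tau n^{-1/2}.\tag{18}$$

Next, $F-\bar F=a_0(X)+a_1(X)\cdot Y$ with $\|a_0\|_\infty+\|a_1\|_\infty\le C\Lambda\tau$. On a cube of level $j_0$, the functions $m_0$ and $\bar m$ oscillate by at most $CN^{-\min(J,1)/s}$, a negative power of $n$. On each such cube, replace $\Psi$, $\nabla\Psi$ and $H$ by Taylor polynomials of a sufficiently high fixed order, about the values of $m_0$ and $\bar m$ at the centre.

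For a suitable fixed $D'$, this gives a function $u\in W$, determined by the blocks preceding $B^*$, with

$$|F-\bar F-u|\le n^{-1}(1+|Y|),\qquad [u]\le C\Lambda\tau.$$

Lemma 2 and Markov's inequality yield

$$|\nu_{B^*}(F-\bar F)|\le C\Lambda^3\tau n^{-1/2}+C\Lambda/n.\tag{19}$$

By (17)-(19), $P_{B^*}F-\psi=P_{B^*}\phi+O(\Lambda^4n^{-r+2\epsilon})$. The reversed sequence also satisfies C1-C3, so the same holds for the other half. Since $4\kappa<\epsilon$, (4) follows.

If $\gamma>1/3$, then $r>1/2$. Take $3\epsilon<r-1/2$. The uniform rate follows from Lemma 1. Normality follows from Ibragimov's theorem [13], which gives the central limit theorem for centred stationary sequences with $\|\phi\|_p<\infty$ and $\sum_k\alpha(k)^{1-2/p}<\infty$, where $2<p\le\infty$. For $p=2$ use the classical theorem. ∎

**Proof of Corollary 1.** Take a regular grid in $\Theta$ with mesh of order $n^{-t}$. Choose $t>0$ so small that the grid has $o(n^\kappa)$ points and $2t-r+3\epsilon<-1/2$. Then choose an integer $k$ with $t(k-2)>1/2$. Local polynomial interpolants, joined by a smooth partition of unity, give a linear operator $\mathcal I_n$ satisfying

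$$\|\mathcal I_nu\|_{C^2}\le Cn^{2t}\max_{\rm grid}|u|,\qquad \|\mathcal I_nu-u\|_{C^2}\le Cn^{-t(k-2)}\|u\|_{C^k}.$$

Let $\bar\phi_n(\theta)$ be the sample mean of $\phi(Z,\theta)$. Every $\theta$-derivative of $\phi$ is centred and bounded in $L^p$. Lemma 1 and Sobolev's embedding theorem therefore give $\|\bar\phi_n\|_{C^k}=O_p(n^{-1/2})$. Applying (4) at all grid points, we obtain

$$\|\mathcal I_n\hat\psi-\psi-\bar\phi_n\|_{C^2}=o_p(n^{-1/2}).$$

Let $\hat\theta$ minimize $\mathcal I_n\hat\psi$. It is consistent, and hence interior with probability tending to one. Expanding the gradient at $\theta_0$ gives

$$0=\nabla\bar\phi_n(\theta_0)+(\Sigma+o_p(1))(\hat\theta-\theta_0)+o_p(n^{-1/2}).$$

This is the stated expansion, and Ibragimov's theorem gives normality. ∎

**Proof of Theorem 2.** The assertions about $r_1$ and $r_2$ follow by direct calculation, using $1\le p'\le2$, and $p'\ge3/2$ when $\delta\le1$. We prove both lower bounds together. Put $(\iota,\bar r)=(0,r_1)$ in case (a) and $(\iota,\bar r)=(1,r_2)$ in case (b).

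*(i) Parameters.* Fix a small $c_0>0$ and a large $C_1$. In this proof, $N$ is the smallest $N_j\ge C_1n^{\bar r/(2\gamma)}$ and $\rho=N^{-\gamma}$, so that $\rho^2\asymp n^{-\bar r}$. Define

$$\ell=\rho^{p'-2},\quad t=c_0\rho^{1-p'},\quad a_0=c_0\rho^{p'},\quad a_1=c_0\min\{1,\ N\ell/n,\ (N/n)^{\iota/2}\}.$$

Put

$$\pi=a_0/a_1=\max\{\rho^{p'},\ n\rho^2/N,\ \rho^{p'}(n/N)^{\iota/2}\}.$$

The quantity $n^2\rho^4\pi/N$ is the largest of $n^2N^{-1-(4+p')\gamma}$, $n^3N^{-2-6\gamma}$ and, if $\iota=1$, $n^{5/2}N^{-3/2-(4+p')\gamma}$. By the choice of $N$,

$$n^2\rho^4\pi/N\le1/C_1.\tag{20}$$

In particular $(n\rho^2/N)^3\le1/N$, which implies $\pi\to0$. Also $N\pi\ge n\rho^2\to\infty$.

*(ii) Two priors.* Mark each of the $N$ cubes independently with probability $\pi$. Let $a(x)=a_1$ on marked cubes and $a(x)=a_0$ elsewhere.

Fix a nonzero smooth function compactly supported in $(0,1)^s$, with integral zero and absolute value at most one. Let $h_I$ be its copy transported to $I$. Under the null prior put $h=0$. Under the alternative prior put $h=\sum_{I\text{ unmarked}}\omega_Ih_I$, with independent uniform signs $\omega_I$.

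Choose a unit vector $\mathbf e$ with $\mathbf e^TH(y_0)\mathbf e\ne0$, and define two measures on the points $(y,x)$:

- $\mu_1$ is carried by $y=y_0$ and has density $1-\iota a(x)$. These are the points of type 1.
- $\mu_2$ is carried by $y=y_0+St\mathbf e$, $S=\pm1$, and has density $a(x)(1+Sh(x))/2$. These are the points of type 2.

Let $\mu$ be the probability measure proportional to $\mu_1+\mu_2/\ell$. Define a Markov chain as follows. From a point of type 1 it moves to a fresh draw from $\mu$. At a point of type 2 it stays with probability $1-1/\ell$, and otherwise moves to a fresh draw from $\mu$. The law proportional to $\mu_1+\mu_2$ is invariant, and we start the chain from it.

We condition both priors on there being at most $2N\pi$ marked cubes. This event has probability tending to one, and on it $\int a\le3a_0$.

*(iii) The laws belong to $\mathcal P$.* The density $f$ is proportional to $1+(1-\iota)a$. It satisfies C3 for small $c_0$, and it is uniform if $\iota=1$. Moreover,

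$$m=y_0+\frac{c_0^2\rho}{1+(1-\iota)a_0}\,h\,\mathbf e,\qquad \|Y-y_0\|_p\le t(3a_0)^{1/p}\le2c_0.\tag{21}$$

The functions $\rho h$ lie in a fixed Hölder ball, so C2 holds for small $c_0$.

Let $\bar a\le3a_0$ be the stationary probability of type 2. The types form a two-state Markov chain whose second eigenvalue lies in $[0,1-1/\ell]$. Let $\chi$ indicate that $Z_0$ has type 2. Given $Z_0$, the probability of no fresh draw up to time $k$ is $\chi(1-1/\ell)^k$. After a fresh draw, the state has the stationary conditional law given its type.

Hence the law of $Z_k$ given $Z_0$ is within $(\chi+|\chi-\bar a|)(1-1/\ell)^k$ of the stationary law in total variation. Taking expectations and using the Markov property,

$$\alpha(k)\le\beta(k)\le9a_0(1-1/\ell)^k.$$

If $p=2$, then $\ell=1$ and the observations are independent. If $p>2$, then for small $c_0$,

$$\sum_{k\ge1}\beta(k)^{1-2/p}\le\frac{\ell(9a_0)^{1-2/p}}{1-2/p}=\frac{(9c_0)^{1-2/p}}{1-2/p}\le A.$$

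*(iv) Separation.* Under the null prior, $\psi=\Psi(y_0)$. Under the alternative, $\int hf=0$ because $f$ is constant on each cube, and $\int h^2f$ is bounded away from zero. By (21) and Taylor's formula,

$$|\psi-\Psi(y_0)|\ge c\rho^2.\tag{22}$$

*(v) Distance between the mixtures.* Starting the chain from $\mu$ changes its law by at most $3a_0=o(1)$ in total variation. The sample can then be generated from $n$ independent draws from $\mu$, by a randomized rule that does not involve the marks or $h$.

These draws can be obtained by randomly ordering a Poisson process with intensity $2n(\mu_1+\mu_2/\ell)$. This fails only if the process has fewer than $n$ points, which has probability $o(1)$ uniformly. Up to $o(1)$, it therefore suffices to compare the two mixtures of Poisson processes under the unconditioned priors. In these mixtures the cubes are independent.

Consider one cube, and use the index 0 if it is unmarked and 1 if it is marked. The number $l$ of points of type 1 has Poisson probabilities $g_i(l)$ with mean $2n(1-\iota a_i)/N$. Their positions are uniform in all cases and can be ignored. By the choice of $a_1$,

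$$\sum_l\frac{g_0(l)^2}{g_1(l)}=\exp\Big\{\iota\,\frac{2n(a_1-a_0)^2}{N(1-a_1)}\Big\}\le C.$$

The number $k$ of points of type 2 is Poisson with mean $\lambda_i=2na_i/(N\ell)$. Here $\lambda_1\le1$ and $\lambda_0=\pi\lambda_1=2c_0n\rho^2/N$.

Use the reference measure that gives weight $1/k!$ to $(l,k)$ and makes the positions $x_1,\dots,x_k$ and signs $S_1,\dots,S_k$ uniform. The null density is

$$(1-\pi)g_0(l)e^{-\lambda_0}\lambda_0^k+\pi g_1(l)e^{-\lambda_1}\lambda_1^k.$$

The alternative density differs from it by $(1-\pi)g_0(l)e^{-\lambda_0}\lambda_0^kU_k$, where

$$U_k=\frac12\sum_{\omega=\pm1}\prod_{i=1}^k(1+\omega S_ih_I(x_i))-1.$$

We have $U_0=U_1=0$ and $|U_k|\le2^k$. Bound the null density below by its second term. The chi-square divergence for one cube is then at most

$$\frac C\pi\sum_{k\ge2}\frac{(4\lambda_0^2/\lambda_1)^k}{k!}\le C\pi\lambda_0^2\le\frac{C}{C_1N},$$

by (20). For all $N$ cubes it is at most $e^{C/C_1}-1$.

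For large $C_1$ and $n$, the two mixture laws of $(Z_1,\dots,Z_n)$ are thus within $1/3$ in total variation. Every test between them has an error probability of at least $1/3$ under one of the priors. Apply this to the test that rejects the null when $|\tilde\psi-\Psi(y_0)|\ge c\rho^2/2$. With (22), this proves both bounds. ∎

**Proof of Theorem 3.** We may suppose that $\gamma\le1/2$. Choose $\epsilon$ with $2\gamma(1-\epsilon)>1/2$. Lemmas 1-3 and (10) remain valid, since $n^{1/(1+2\gamma)}\le N\le n^{1-\epsilon}$ and $\gamma/(2+2\gamma)>1/10$. All iterates are now uniformly bounded. We show that, with probability tending to one, no clipping occurs.

Let $U(Z)$ be bounded and vanish unless $X$ lies in a given cube of level $j_0$. Split a block $B$ into $t=\lceil n^{\epsilon/16}\rceil$ arithmetic progressions of step $t$. Repeated use of the covariance inequality for bounded variables shows that the $2k$-th moment of the centred sum over one progression differs from its value under independence by at most $C_kn^{2k}\alpha(t)=o(1)$. By Rosenthal's inequality, that moment is at most $C_k(n/N)^k$. Thus

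$$\|\nu_BU\|_{2k}\le C_kt(n/N)^{1/2}/b.$$

Let $U$ range over the functions $N^{-1/2}\varphi_{I,l}$ of degree at most $D'$ and their products with the coordinates of $Y$. For large $k$, a union bound gives $|\nu_BU|\le n^{\epsilon/8}(nN)^{-1/2}$ for all these $U$ and all blocks $B_{i,k}$, with probability tending to one. Summing over the cubes of level $j_0$ inside a cube of level $j_i$, we get

$$\max_{i,k}\|\xi_{i,k}\|_\infty\le Cn^{\epsilon/8}(N/n)^{1/2}=o(\tau).$$

Now $\|v_i^*\|_\infty=o(\tau_i)$, and $T_i$ contracts on each cube. By induction in (8), the argument of $\mathrm{clip}_i$ is always $o(\tau_i)$, so every $\eta_{i,k}$ vanishes.

The last term of (16) is therefore absent. The proof of Theorem 1 bounds the remainder by

$$C\big(N^{-2\gamma}+\Lambda^3\tau n^{-1/2}+\Lambda^3n^{-3\gamma/(1+2\gamma)}\big),$$

which is $o(n^{-1/2})$ for small $\kappa$. ∎
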